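# Selecting prescriptive covariates for optimal treatment regimes: universal consistency and minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A covariate is prescriptive if no optimal treatment regime can ignore it. Optimal regimes can be learned under every distribution, and it is natural to ask the same of the set of prescriptive covariates. We show that this is impossible, even in a randomized trial with $p$ independent uniform covariates. The covariates can always be ranked correctly, but the best universal probability of selecting the right set is exactly $1/p$. Consistent selection is possible on a class of regimes if and only if that class can be learned at some rate. For $\beta$-Hölder mean outcomes with $\beta\le1$, we prove that the minimax detection rate is $(\log n/n)^{\beta/(2\beta+p)}(\log n)^{-2}$, up to constants. It is attained, without bounds on the covariate density, by a new rule that extrapolates local averages across neighborhood sizes. The same construction gives the minimax rate for estimating the optimal value. Finally, we show that even a linear treatment contrast cannot be certified as prescriptive without suffering the curse of dimensionality.

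## 1 Introduction

Precision medicine chooses a treatment for each patient from measurements taken on that patient. Many measurements help to predict the outcome, but usually only a few change which treatment is best. The former are called predictive and the latter prescriptive (Gunter et al., 2011). The prescriptive covariates are the ones a clinician must collect before deciding.

There are many methods for estimating an optimal treatment regime (Qian and Murphy, 2011; Zhao et al., 2012). Zhou and Kosorok (2017) proposed a causal nearest neighbor regime, proved it universally consistent, and gave a convergence rate for Lipschitz mean outcomes. They also proposed an adaptive version, which scores each covariate and discards those below a threshold. This step is meant to identify the prescriptive covariates. They singled out such selection as an important challenge, and their theory does not cover it.

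Several authors have studied related problems. Gail and Simon (1985) tested for qualitative interactions across subgroups, and Li and Brunskill (2026) tested the benefit of personalization. Shi et al. (2019) tested whether given covariates matter for the decision once others are known. Györfi et al. (2025) studied the corresponding question in classification, under conditions on the distribution. Comminges and Dalalyan (2012) determined the limits of variable selection in nonparametric regression.

Two lines of work are closest to ours. The first concerns hypotheses that cannot be tested. Dembo and Peres (1994) gave a topological criterion, and we borrow their use of Baire's theorem. Shah and Peters (2020) and Boeken et al. (2026) proved impossibility results for conditional independence. That obstacle disappears when the covariate distribution is known (Candès et al., 2018), whereas ours does not.

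The second line concerns nonsmooth functionals in Gaussian white noise. Lepski et al. (1999) estimated the $L_1$ norm, and Juditsky and Nemirovski (2002) tested positivity. Both worked over Hölder balls, and both left logarithmic gaps between their bounds. Han et al. (2020) closed the gap for norms over Besov balls, where smoothness is measured in an integral norm. We use the polynomial approximation and moment matching ideas of these papers. We also use the endpoint behavior of Chebyshev polynomials, as Wu and Yang (2019) did for support size.

In this article, we determine when and how fast prescriptive covariates can be found. Firstly, no selector is universally consistent, and guessing the number of prescriptive covariates at random is optimal. Secondly, we characterize the classes of regimes on which consistent selection is possible. Thirdly, we find the minimax rate under Hölder smoothness. To our knowledge, its logarithmic factor was unknown even for testing positivity of one function. The upper bound needs a new estimator, which continues local averages analytically across a ladder of neighborhood sizes.

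## 2 Methods

### 2.1 Prescriptive covariates

We observe $n$ independent copies of $(X,A,R)$ from a randomized trial. Here $X\in[0,1]^p$ has law $\mu$, the treatment is $A\in\{1,\ldots,L\}$, and larger outcomes $R$ are better. Write $\pi_\ell(x)=\mathrm{pr}(A=\ell\mid X=x)$ and $m_\ell(x)=E(R\mid X=x,A=\ell)$. We assume throughout:

- (A1) The functions $\pi_\ell$ are known and are at least $\zeta>0$.
- (A2) $|R|\le1$.
- (A3) $\mu$ has a Lebesgue density that is positive almost everywhere.

Assumption (A3) prevents one covariate from being a function of the others. The density need not be smooth, bounded, or bounded away from zero.

A regime $d$ has value $\mathcal V(d)=E\,m_{d(X)}(X)$. For $S\subset[p]=\{1,\ldots,p\}$, the best value of a regime that uses only $X_S$ is
$$\mathcal V_S=E\max_\ell E\{m_\ell(X)\mid X_S\}.$$
The Bayes value is $\mathcal V^*=\mathcal V_{[p]}$, and the regret of $d$ is $\mathcal V^*-\mathcal V(d)$. Define the gain of covariate $j$ and the prescriptive set by
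$$G_j=\mathcal V^*-\mathcal V_{[p]\setminus\{j\}},\qquad S^*=\{j:G_j>0\}.$$
A law is *regular* if the best treatment is unique for almost every $x$. Its Bayes regime then depends on exactly the covariates in $S^*$.

**Definition 2.1.** A selector is a sequence of possibly randomized, data-dependent sets $\hat S_n\subset[p]$. It is *consistent* at a law if $\mathrm{pr}(\hat S_n=S^*)\to1$. It is *safe* if $\mathrm{pr}(\hat S_n\supset S^*)\to1$ for every law.

Omitting covariate $j$ costs at least $G_j$. Hence the set of covariates used by any universally consistent regime is a safe selector.

Our lower bounds hold in the *standard trial*. In it $\mu$ is uniform, $A=\pm1$ is assigned by a fair coin, and $R=\pm1$ has conditional mean $A\tau(X)$ with $|\tau|\le1/2$. Only the contrast $\tau$ is unknown, and
$$\mathcal V^*=\int|\tau|\,dx,\qquad \mathcal V_{[p]\setminus\{j\}}=\int\Big|\int\tau\,dx_j\Big|\,dx_{-j}.$$

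Put $Y_\ell=R\,\mathbb I(A=\ell)/\pi_\ell(X)$, so that $E(Y_\ell\mid X)=m_\ell(X)$. Let $\hat{\mathcal V}(d)$ be the sample mean of $Y_{d(X)}$. For dyadic $h$, let $\mathcal D_{S,h}$ be the regimes that use only $X_S$ and are constant on dyadic cubes of side $h$. The maxima of $\mathcal V$ and $\hat{\mathcal V}$ over this class are denoted by $\mathcal V_{S,h}$ and $\hat{\mathcal V}_{S,h}$. We write $y_\pm=\max(\pm y,0)$.

### 2.2 Theoretical properties

The first theorem describes what is possible without further assumptions. All proofs are in the Appendix.

**Theorem 2.2.** *Let $p\ge2$.*

*(i) There are scores that converge in probability to $G_1,\ldots,G_p$ under every law. There is a selector with $\liminf_n\mathrm{pr}(\hat S_n=S^*)\ge1/p$ under every regular law.*

*(ii) Every selector satisfies*
$$\inf_\tau\ \liminf_{n\to\infty}\ \mathrm{pr}_\tau(\hat S_n=S^*)\le 1/p,$$
*where the infimum is over regular standard trials.*

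*(iii) For every safe selector there is a regular standard trial with $S^*=\{1\}$ and $\limsup_n\mathrm{pr}(\hat S_n=[p])=1$.*

Thus suitable scores eventually place all prescriptive covariates above all others, but no threshold can separate the two groups universally. By (iii), every universally consistent regime keeps returning to all $p$ covariates in some trial where one is enough.

This difficulty is specific to the decision problem. Call covariate $j$ an *effect modifier* if $\tau$ depends on it. In the standard trial, effect modifiers can be selected consistently for every $\tau$. Compare a histogram estimate of $\tau$ with its average over $x_j$, and threshold their $L_1$ distance at $(nh^p)^{-1/4}$, where $h\to0$ and $nh^p\to\infty$. The population distance is exactly zero if $\tau$ ignores $x_j$, and has a positive limit otherwise.

We next ask which assumptions make selection possible. A safe selector is already consistent when $S^*=[p]$, so only regimes that ignore some covariate matter.

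**Theorem 2.3.** *Fix $\mu$ and $\pi$, and consider only laws with this design. Let $\mathcal G$ be any set of regimes, each ignoring at least one covariate. Let $\mathcal P(\mathcal G)$ be the regular laws whose Bayes regime belongs to $\mathcal G$. The following are equivalent.*

*(i) Some safe selector is consistent at every law in $\mathcal P(\mathcal G)$.*

*(ii) There are an estimated regime and a positive sequence $\epsilon_n\to0$ such that the expected regret is $O(\epsilon_n)$ at every law in $\mathcal P(\mathcal G)$. The constant may depend on the law.*

*(iii) $\mathcal G$ is a countable union of sets that are totally bounded for the distance $\mu(d\ne d')$.*

The gap between universal consistency and a convergence rate is therefore exactly what obstructs variable selection. Condition (iii) concerns only the regime. It holds, for example, for linear regimes and finite trees with axis-parallel splits, however rough the mean outcomes are.

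To obtain rates, we add a smoothness assumption.

- (A4) For a known $\beta\in(0,1]$, $|m_\ell(x)-m_\ell(x')|\le\|x-x'\|_\infty^\beta$ for all $\ell,x,x'$.

The case $\beta=1$ is the smoothness assumed by Zhou and Kosorok (2017). Define
$$\rho_n=\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+p)}\frac1{(\log n)^2}.$$

**Theorem 2.4.** *Let $p\ge1$. There are constants $c,C>0$, depending only on $\beta,p,L,\zeta$, with the following properties.*

*(i) Uniformly over all laws satisfying (A1)–(A4), the selector of Section 2.3 satisfies*
$$\mathrm{pr}\big(\{j:G_j\ge C\rho_n\}\subset\hat S_n\subset S^*\big)\to1 .$$

*(ii) Among regular standard trials satisfying (A4), consider testing $S^*=\emptyset$ against $\min_jG_j\ge c\rho_n$. For every sequence of tests, the sum of the two maximal error probabilities is at least $1-o(1)$.*

Up to logarithms, $\rho_n$ is the rate for estimating the mean outcomes on all $p$ covariates. Effect modifiers in the standard trial can be detected at the polynomially smaller $L_2$ distance $n^{-2\beta/(4\beta+p)}$ by chi-squared tests (Ingster and Suslina, 2003). A known bound on the number of prescriptive covariates replaces $p$ in the exponent.

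**Corollary 2.5.** *Let $p\ge2$ and fix $s$ with $1\le s\le p$. Consider regular laws satisfying (A1)–(A4) and $|S^*|\le s$. Selection is uniformly consistent if all nonzero gains exceed*
$$C\{n^{-\beta/(2\beta+s)}+(s\log p/n)^{1/2}\},$$
*where $C$ does not depend on $p$. It is not uniformly consistent for any selector if nonzero gains may be as small as $c(\log n/n)^{\beta/(2\beta+s)}(\log n)^{-2}$.*

The contrasts behind Theorem 2.4(ii) oscillate rapidly. One might hope that a simple contrast is easy to certify. The next lower bound holds for each alternative separately.

**Theorem 2.6.** *Consider the standard trial with $p\ge2$. Let $H_0$ consist of the laws satisfying (A4) and $G_p=0$, and put $e_n=n^{-2\beta/(4\beta+p-1)}$. For every $\epsilon>0$ there are $c,C>0$, depending only on $p$ and $\epsilon$, such that:*

*(i) If $\tau$ has $\beta$-Hölder constant at most $c$ and $\|\tau\|_\infty\le ce_n$, then the power of any test at $\tau$ exceeds its size on $H_0$ by at most $\epsilon$.*

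*(ii) For large $n$, some test has size at most $\epsilon$ on $H_0$ and power at least $1-\epsilon$ at $\tau(x)=Ce_n(2x_p-1)$.*

For a linear contrast, correlating $AR$ with $2X_p-1$ establishes effect modification at slopes of order $n^{-1/2}$ in any dimension. Establishing prescriptiveness requires slopes of order $e_n$. Also, $e_n\to1$ as $\beta\to0$, so uniform error control requires a known lower bound on the smoothness.

Our construction also determines how well the Bayes value can be estimated.

**Theorem 2.7.** *Let $L=2$. Some estimator of $\mathcal V^*$ has error $O_P(\rho_n\log n)$ uniformly under (A1)–(A4). No estimator has error $o_P(\rho_n\log n)$ uniformly over the standard trials satisfying (A4).*

For $p=1$, this is faster than the rate $(n\log n)^{-\beta/(2\beta+1)}$ in the upper bound of Lepski et al. (1999).

### 2.3 Extrapolation rules

If $G_j=0$, a regime that ignores covariate $j$ can be learned at a rate polynomially faster than $\rho_n$. We learn such a regime and test whether it can be improved. For this we need to estimate nonlinear functions of a contrast on cubes that are too small for direct averaging.

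Let $B\subset[0,1]^p$ be a given set. Let $Y=Y_\ell-Y_{\ell'}$, with conditional mean $g=m_\ell-m_{\ell'}$. Put $\lambda=\log n$, and let $h$ be the largest power of $2$ not exceeding $(\lambda/n)^{1/(2\beta+p)}$. Set
$$a=h^\beta,\qquad K=\lceil\lambda\rceil,\qquad J=\lceil(2/\beta)\log_2\lambda\rceil,\qquad D=\lfloor\tfrac14\log_2(1/h)\rfloor .$$
Then $nh^pa^2\asymp\lambda$ and $a/\lambda^2\asymp\rho_n$. A cube of level $i$ is a dyadic cube of side $2^{-i}h$.

Discard the subjects outside $B$. If a cube $Q$ of level $J$ contains $N_Q$ of the remaining subjects, put $n_Q=\lfloor N_Q/(2K)\rfloor$. In order of enrollment, assign $n_Q$ of them to each of $K$ folds and $Kn_Q$ to a pilot sample, and discard the rest. Set $\hat\mu(Q)=2Kn_Q/n$, and extend $\hat\mu$ additively to larger cubes.

From now on $Q$ ranges over level-$J$ cubes with $n_Q>0$. Its ancestors are $Q_0\supset\cdots\supset Q_J=Q$. Define the local scale
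$$a_Q=a\max\Big[1,\ \max_{i}\{\mathrm{vol}(Q_i)/\hat\mu(Q_i)\}^{1/2}\Big].$$
Let $z_Q$ be the pilot mean of $Y$ in $Q_0$, and let $\bar Y_{k,i}$ be the mean of fold $k$ in $Q_i$. Given an entire function $\Psi_Q$ that is real on the real line, form the polynomials
$$F_k(t)=\bar Y_{k,0}-z_Q+\sum_{i=1}^Jt^i(\bar Y_{k,i}-\bar Y_{k,i-1}),\qquad
U_Q(t)=\sum_{r=0}^K\frac{\Psi_Q^{(r)}(z_Q)}{r!}\prod_{k=1}^rF_k(t).$$
Let $\hat\Psi_Q$ be the sum of the coefficients of $1,t,\ldots,t^D$ in $U_Q$. Our statistic is
$$T=\sum_Q\hat\mu(Q)\hat\Psi_Q.\tag{1}$$

The value $t=0$ corresponds to the largest neighborhood and $t=1$ to the smallest. Smoothness controls the mean of $F_k$ on a circle of radius greater than one. Its noise is controlled on a circle of radius less than one. Truncation at degree $D$ uses both facts, and makes bias and noise polynomially smaller than $a$.

To detect negative values of $g$, put $\delta_Q=a_Q/(\gamma\lambda)^2$ and take
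$$\Psi_Q(y)=\begin{cases}-y,& z_Q<-C_1a_Q,\\ \delta_Q\cos\sqrt{y/\delta_Q},&\text{otherwise.}\end{cases}\tag{2}$$
The constants $C_1$ and $\gamma$ are fixed in Appendix B. The second function is entire. It is bounded by $\delta_Q$ for $y\ge0$ and exceeds $|y|/2$ for $y<0$.

We summarize the selector for two samples of size $n$. Splitting one sample in half changes only the constants. For each $j$:

1) On the first sample, let $\hat d_j$ maximize $\hat{\mathcal V}$ over $\mathcal D_{[p]\setminus\{j\},h'}$, where $h'\asymp n^{-1/(2\beta+p-1)}$.

2) On the second sample, compute (1) with (2) for each ordered pair $\ell\ne\ell'$, using $B=\{\hat d_j=\ell\}$.

3) Select $j$ if any of these statistics exceeds $3a/(\gamma\lambda)^2$.

## 3 Discussion

Learning an optimal regime and learning which covariates it needs are different problems. The first is always possible. The second is possible exactly when the first can be done at a rate. The reason is that averaging over fine variation in one covariate can create a qualitative interaction with another, even when the two are independent. Under independence, such averaging cannot create an effect modifier.

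Some questions remain. We have assumed bounded outcomes and known randomization probabilities, and our rates cover $\beta\le1$. Corollary 2.5 leaves a logarithmic gap. The extrapolation rule is designed to attain the minimax rate. We have not optimized its constants or studied it numerically.

## APPENDIX

Appendix A proves Theorems 2.2 and 2.3. Appendices B and C prove the upper and lower bounds in Theorems 2.4 and 2.7. Appendix D proves Theorem 2.6. Appendix E collects the facts about histogram regimes used in the proofs, and proves Corollary 2.5. Unnumbered constants may change from line to line.

### APPENDIX A. Proofs of Theorems 2.2 and 2.3

**Lemma A.1.** *Fix $\mu$ and $\pi$, and let $R\in\{-1,1\}$. Suppose that $m^{(k)}_\ell\to m_\ell$ weakly in $L_2(\mu)$ for each $\ell$. Then, for fixed $n$, the probability of every event determined by the sample and independent randomization converges to its probability under $m$.*

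*Proof.* Relative to the law with $m=0$, one observation has density $1+r\,m^{(k)}_\ell(x)$ at $(x,\ell,r)$. These densities are bounded and converge weakly. Their $n$-fold products are bounded and converge against product functions, which span a dense subspace of $L_2$. ∎

*Proof of Theorem 2.2.* (i) Take $h\to0$ with $nh^p\to\infty$. By Lemma E.1, the scores $\hat{\mathcal V}_{[p],h}-\hat{\mathcal V}_{[p]\setminus\{j\},h}$ converge to $G_j$.

Under a regular law with $S^*=\emptyset$, the Bayes regime is constant. Hence $\hat{\mathcal V}_{[p],h}-\hat{\mathcal V}_{\emptyset,h}=O_P\{(nh^p)^{-1/2}\}$. If $S^*\neq\emptyset$, this difference has a positive limit. Return $\emptyset$ when it is at most $(nh^p)^{-1/4}$. Otherwise draw a size uniformly from $1,\ldots,p$ and return that many top-scoring covariates.

(ii) We first describe one step of a construction. The *slab* over an interval $I$ is $I\times[0,1]^{p-1}$. Start with $I_0=[0,1]$. At step $k$ we are given an interval $I_{k-1}$ and a contrast $\tau_{k-1}$. Off the slab over $I_{k-1}$, this contrast is bounded away from zero and its sign depends only on $x_1,\ldots,x_{k-1}$.

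Split $I_{k-1}$ into halves $I'$ and $I''$, and let $b$ be the midpoint of $I''$. Let $\mathcal K_k$ consist of the contrasts $\tau$ such that:

- $\tau=\tau_{k-1}$ off the slab over $I_{k-1}$;
- $\tau=3^{-k}\,\mathrm{sign}\{(x_1-b)\prod_{i=2}^k(x_i-1/2)\}$ over $I''$;
- over $I'$, we have $3^{-k-1}\le|\tau|\le3^{-k}$, and the sign of $\tau$ depends only on $x_1,\ldots,x_k$.

This set is nonempty and complete in $L_1$. All its members are regular with $S^*=[k]$.

Suppose that a set $\mathcal F$ of contrasts is closed under weak limits and contains a ball of $\mathcal K_k$, with center $\tau_k$ and radius $\epsilon$. Choose an interval $I_k\subset I'$ of length less than $\epsilon$. We claim that $\mathcal F$ contains
$$\mathcal U_k=\{\tau:\ \tau=\tau_k\text{ off the slab over }I_k,\ |\tau|\le3^{-k-1}\text{ on it}\}.\tag{3}$$
Indeed, for $\tau\in\mathcal U_k$ consider
$$\tau(x)+2\cdot3^{-k-1}\,\mathbb I(x_1\in I_k)\,\mathrm{sign}\sin(2^i\pi x_1),\qquad i=1,2,\ldots.$$
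Over $I_k$, these functions have absolute value in $[3^{-k-1},3^{-k}]$ and a sign that depends only on $x_1$. They therefore lie in the ball. They converge weakly to $\tau$, which proves the claim.

Now suppose that the infimum in (ii) exceeds some $c>1/p$. At step $k$, the sets
$$\mathcal F_N=\{\tau:\mathrm{pr}_\tau(\hat S_n=[k])\ge c\text{ for all }n\ge N\}$$
cover $\mathcal K_k$. They are closed under weak limits by Lemma A.1. By Baire's theorem, one of them contains a ball of $\mathcal K_k$, and hence a set (3). This defines $\tau_k$ and $I_k$ for the next step.

The sets $\mathcal U_1\supset\cdots\supset\mathcal U_p$ are nested. For $\tau\in\mathcal U_p$ and large $n$, each of the $p$ disjoint events $\{\hat S_n=[k]\}$ then has probability at least $c$. This contradicts $c>1/p$.

(iii) For rational $c<1$ and integer $N$, consider
$$\{\tau:\mathrm{pr}_\tau(\hat S_n=[p])\le c\text{ for all }n\ge N\}.$$
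If this set contained a ball of $\mathcal K_1$, it would contain a set $\mathcal U_1$. But $\mathcal U_1$ includes contrasts with $S^*=[p]$, contradicting safety. By Baire's theorem, some member of $\mathcal K_1$ lies outside all these closed sets. ∎

*Proof of Theorem 2.3.* **(iii) implies (i) and (ii).** Write $\mathcal G$ as an increasing union of totally bounded sets $\mathcal G_k$. For each $j$, choose a finite $1/k$-net from among the members of $\mathcal G_k$ that ignore $x_j$. Let $\mathcal N_k$ be the union of these nets. Take $k_n\to\infty$ so slowly that $\log|\mathcal N_{k_n}|\le n^{1/2}$ for large $n$, and put $\epsilon_n=1/k_n+n^{-1/4}$.

Hoeffding's inequality gives $E\max_{d\in\mathcal N_{k_n}}|\hat{\mathcal V}(d)-\mathcal V(d)|=O(n^{-1/4})$. Maximizing $\hat{\mathcal V}$ over $\mathcal N_{k_n}$ therefore proves (ii).

For (i), take $h\to0$ with $nh^p\ge n^{1/2}$, and select $j$ when
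$$\hat{\mathcal V}_{[p],h}-\max\{\hat{\mathcal V}(d):d\in\mathcal N_{k_n}\text{ ignores }x_j\}>\epsilon_n^{1/2}.$$
An empty maximum is $-\infty$. The left side is always at least $G_j-o_P(1)$, so the selector is safe. At a law in $\mathcal P(\mathcal G)$ with $G_j=0$, the Bayes regime ignores $x_j$. Since $\mathcal V_{[p],h}\le\mathcal V^*$, the left side is then at most $O_P(\epsilon_n)$.

**(ii) implies (iii).** For $d\in\mathcal G$, take $R=\pm1$ with $m_\ell=\mathbb I(d=\ell)/2$. The regret of the estimate $\hat d_n$ is $\mu(\hat d_n\ne d)/2$. Hence $\mathcal G$ is the union, over integers $N$, of the sets
$$\{d\in\mathcal G:E_d\,\mu(\hat d_n\ne d)\le N\epsilon_n\text{ for all }n\}.$$
Take a sequence $d_k$ in one such set. Pass to a subsequence along which each $\mathbb I(d_k=\ell)$ converges weakly. For fixed $n$, the functions $f_{k,\ell}(x)=\mathrm{pr}_{d_k}\{\hat d_n(x)=\ell\}$ converge pointwise by Lemma A.1, and hence in $L_1(\mu)$. Moreover,
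$$\sum_\ell\|f_{k,\ell}-\mathbb I(d_k=\ell)\|_{L_1(\mu)}\le2N\epsilon_n .$$
Since $n$ is arbitrary, the subsequence is Cauchy. Thus each set is totally bounded.

**(i) implies (iii).** The measurable real functions $v$, with distance $\int\min(1,|v-v'|)\,d\mu$, form a complete separable space. Let $P_{d,v}$ be the law with $R=\pm1$ and $m_\ell=\mathbb I(d=\ell)/(1+e^v)$. Its unique Bayes regime is $d$.

If $d\in\mathcal G$ ignores $x_j$, then $P_{d,v}(j\in\hat S_n)\to0$ for every $v$. These probabilities are continuous in $v$. By Baire's theorem, there are an integer $N$ and a ball from a fixed countable base such that
$$P_{d,v}(j\in\hat S_n)\le1/2\quad\text{for all }n\ge N\text{ and all }v\text{ in the ball}.\tag{4}$$
Fix $j$, $N$ and the ball, with center $v_0$ and radius $\epsilon$. It suffices to show that the regimes which ignore $x_j$ and satisfy (4) form a totally bounded set.

Take a sequence of them, and pass to a subsequence with $\mathbb I(d_k=\ell)\to q_\ell$ weakly. The $q_\ell$ ignore $x_j$ and sum to one. If they are all indicators, the $L_2$ norms converge too. The convergence is then strong, as required.

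Otherwise there are two arms, say 1 and 2, a number $\eta>0$, and a set $H$ determined by $x_{-j}$, such that $0<\mu(H)<\epsilon$ and $q_1,q_2\ge\eta$ on $H$. Off $H$, put $w_\ell=1/(1+e^{v_0})$ for all $\ell$. On $H$, put $w_1=1/2$ where $x_j<1/2$, put $w_2=1/2$ where $x_j\ge1/2$, and let all other values be $\eta/4$.

The means $\mathbb I(d_k=\ell)w_\ell$ define laws $P_{d_k,v_k}$ with $v_k=v_0$ off $H$, so (4) applies to them. By Lemma A.1, the limiting law $m_\ell=q_\ell w_\ell$ also has $\mathrm{pr}(j\in\hat S_n)\le1/2$ for $n\ge N$. On $H$, however, its unique best arm is 1 or 2 according as $x_j<1/2$ or not. Thus $G_j>0$ by (A3), contradicting safety. ∎

### APPENDIX B. Upper bounds in Theorems 2.4 and 2.7

All bounds in this appendix are uniform in the law and in $B$. Put $g_Q=E(Y\mid X\in Q\cap B)$.

We first record two facts. For $u>1$, a cube with $a_Q>ua$ has an ancestor whose $\hat\mu$-mass is less than $u^{-2}$ times its volume. The maximal such ancestors are disjoint, so their total mass is at most $u^{-2}$. Integrating over $u$ gives
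$$\sum_Q\hat\mu(Q)a_Q\le2a.\tag{5}$$

Next, for $\Phi(y)=y_-$ or $\Phi(y)=|y|$,
$$\Big|\sum_Q\hat\mu(Q)\Phi(g_Q)-\int_B\Phi(g)\,d\mu\Big|\le2a/\lambda^2+o_P(\rho_n).\tag{6}$$
Indeed, $g$ varies by at most $2a2^{-\beta J}\le2a/\lambda^2$ on each finest cube. Replacing the cube probabilities by sample proportions costs $O_P(n^{-1/2})$, since it produces a mean of bounded independent variables. Rounding the counts costs $O(K2^{pJ}h^{-p}/n)=O(a^22^{pJ})$, and $2^{pJ}$ is of the order of a power of $\lambda$.

**Lemma B.1.** *Let $\omega=\beta/\{20(2\beta+p)\}$. There are constants $C_1,M$, depending only on $\beta,p,\zeta$, such that with probability $1-O(1/n)$,*
$$|z_Q-g_Q|\le C_1a_Q\quad\text{for all }Q.\tag{7}$$
*Suppose that the functions $\Psi_Q$ are determined by the counts and the pilot means, and satisfy*
$$|\Psi_Q(z_Q+w)-\Psi_Q(z_Q)|\le n^\omega a_Q\quad\text{for all complex }|w|\le Ma_Q.\tag{8}$$
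*Then $T=\sum_Q\hat\mu(Q)\Psi_Q(g_Q)+O_P(an^{-\omega})$.*

*Proof.* Condition on which subjects fall in each set $Q\cap B$. The responses are then independent with means $g_Q$, and the folds are identically distributed.

Let $\bar g_i$ be the $\hat\mu$-weighted average of $g_{Q'}$ over the finest cubes $Q'\subset Q_i$. Each fold contains $n\hat\mu(Q_i)/(2K)\ge c2^{-ip}a_Q^{-2}$ subjects in $Q_i$. Therefore $\bar g_J=g_Q$ and
$$E\bar Y_{k,i}=\bar g_i,\qquad|\bar g_i-\bar g_{i-1}|\le4a2^{-i\beta},\qquad
\mathrm{sd}(\bar Y_{k,i})\le C\min\big(2^{ip/2}a_Q,\ n_Q^{-1/2}\big).\tag{9}$$

The pilot mean $z_Q$ has expectation $\bar g_0$ and uses at least $c\lambda/a_Q^2$ subjects. Also $|\bar g_0-g_Q|\le2a$. Hoeffding's inequality and a union bound over at most $n$ cubes prove (7). Condition now also on a pilot sample satisfying (7).

Put $f(t)=EF_k(t)$, so that $f(1)=g_Q-z_Q$. Summing geometric series with (9), we can choose $M$ so that
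$$|f(t)|\le Ma_Q/2\ \ \text{for }|t|\le2^{\beta/2},\qquad\{E|F_k(t)|^2\}^{1/2}\le Ma_Q/2\ \ \text{for }|t|=2^{-p}.\tag{10}$$
Write $c_r=\Psi_Q^{(r)}(z_Q)/r!$. Cauchy's inequality and (8) give $|c_r|\le n^\omega a_Q(Ma_Q)^{-r}$ for $r\ge1$.

*Bias.* By independence of the folds, $EU_Q(t)=\sum_{r\le K}c_rf(t)^r$. Hence
$$|EU_Q(1)-\Psi_Q(g_Q)|\le n^\omega a_Q2^{-K}.$$
On $|t|=2^{\beta/2}$ we have $|EU_Q(t)-c_0|\le n^\omega a_Q$. So the coefficient of $t^i$ in $EU_Q$, for $i\ge1$, is at most $n^\omega a_Q2^{-i\beta/2}$ in absolute value. Sum over $i>D$ and use (5). The bias of $T$ is at most
$$Cn^\omega a\,(2^{-K}+2^{-\beta D/2})\le Cn^\omega a\,h^{\beta/8}=O(an^{-\omega}).$$

*Variance.* Let $|t|=2^{-p}$ and $v=E|F_k(t)-f(t)|^2$. By (9), $v\le C/n_Q$. Independence and (10) give
$$\mathrm{var}\Big\{\prod_{k\le r}F_k(t)\Big\}=(|f(t)|^2+v)^r-|f(t)|^{2r}\le rv\,(Ma_Q/2)^{2r-2}.$$
Multiplying the standard deviations by $|c_r|$ and summing yields $\mathrm{sd}\{U_Q(t)\}\le Cn^\omega n_Q^{-1/2}$. Cauchy's coefficient formula on this circle and Minkowski's inequality then give
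$$\mathrm{sd}(\hat\Psi_Q)\le C2^{pD}n^\omega n_Q^{-1/2}.$$
Terms from different level-0 cubes are independent, and each such cube contains at most $2^{pJ}$ finest cubes. Since $\hat\mu(Q)^2/n_Q=2K\hat\mu(Q)/n$, the Cauchy–Schwarz inequality gives
$$\mathrm{sd}(T)\le C2^{pD}n^\omega(2^{pJ}K/n)^{1/2}\le Cn^\omega a\,h^{p/4}2^{pJ/2}=O(an^{-\omega}).$$
Here we used $2^{pD}\le h^{-p/4}$ and $(K/n)^{1/2}\asymp ah^{p/2}$. ∎

*Proof of Theorem 2.4(i).* Choose $\gamma>0$ so small that
$$\gamma\sqrt{C_1+M}\le\omega,\qquad\gamma\sqrt{2C_1}<\frac{\beta}{2\beta+p-1}-\frac{\beta}{2\beta+p}.\tag{11}$$
We check (8) for large $n$. It is immediate for $\Psi_Q(y)=-y$. In the other case of (2), for $|w|\le Ma_Q$,
$$\big(\mathrm{Im}\sqrt{z_Q+w}\big)^2=\frac{|z_Q+w|-\mathrm{Re}(z_Q+w)}2\le(z_Q)_-+|w|\le(C_1+M)a_Q .$$
Since $|\cos u|\le e^{|\mathrm{Im}\,u|}$, we obtain $|\Psi_Q(z_Q+w)|\le\delta_Qn^\omega$. This implies (8) once $\gamma\lambda\ge2$.

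Assume (7). In the first case of (2), $g_Q<0$ and $\Psi_Q(g_Q)=(g_Q)_-$. In the second, $g_Q\ge-2C_1a_Q$. Using $1+u^2/2\le\cosh u\le1+u^2e^u$ for $u\ge0$, we find in both cases
$$\tfrac12(g_Q)_--\delta_Q\le\Psi_Q(g_Q)\le\delta_Q+n^{\gamma\sqrt{2C_1}}(g_Q)_- .$$
Put $W=\sum_Q\hat\mu(Q)(g_Q)_-$. By (5) and Lemma B.1,
$$\frac W2-\frac{2a}{(\gamma\lambda)^2}-o_P(\rho_n)\le T\le\frac{2a}{(\gamma\lambda)^2}+n^{\gamma\sqrt{2C_1}}W+o_P(\rho_n).\tag{12}$$

Apply this conditionally on the first sample, and write
$$N_{\ell\ell'}=\int_{\{\hat d_j=\ell\}}(m_\ell-m_{\ell'})_-\,d\mu .$$
The regret of $\hat d_j$ lies between the maximum and the sum of the $N_{\ell\ell'}$.

Suppose that $G_j=0$. By Lemma E.1, the expected regret of $\hat d_j$ is $O(n^{-\beta/(2\beta+p-1)})$. By Jensen's inequality, the conditional mean of $W$ is at most $N_{\ell\ell'}$. Markov's inequality and (11) show that $n^{\gamma\sqrt{2C_1}}W=o_P(\rho_n)$. By (12), covariate $j$ is excluded with probability tending to one.

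Suppose that $G_j\ge C\rho_n$. The regret of $\hat d_j$ is at least $G_j$, so $N_{\ell\ell'}\ge C\rho_n/L^2$ for some pair. For large $C$, (6) and (12) show that this pair's statistic exceeds the threshold with probability tending to one. ∎

*Proof of the upper bound in Theorem 2.7.* We have $2\mathcal V^*=E(Y_1+Y_2)+\int|g|\,d\mu$ with $g=m_1-m_2$. The first term is estimated by a sample mean. For the second, take $B=[0,1]^p$, $\Omega_Q=\gamma\lambda/a_Q$, and
$$\Psi_Q(y)=\frac2\pi\int_0^{\Omega_Q}\frac{1-\cos uy}{u^2}\,du .$$
On the real line, $0\le|y|-\Psi_Q(y)\le2/\Omega_Q$ and $|\Psi_Q'|\le2$. In the complex plane, $|\Psi_Q''(y)|\le\Omega_Qe^{\Omega_Q|\mathrm{Im}\,y|}$.

The left side of (8) is therefore at most $3|w|e^{2\Omega_Q|w|}\le3Ma_Qn^{2M\gamma}$. So (8) holds for large $n$ if we now take $\gamma=\omega/(4M)$. By (5), (6) and Lemma B.1, $T=\int|g|\,d\mu+O_P(a/\lambda)$. Finally, $a/\lambda\asymp\rho_n\log n$. ∎

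### APPENDIX C. Lower bounds in Theorems 2.4 and 2.7

Keep $\lambda=\log n$, and now put
$$h=1/\lceil(n/\lambda)^{1/(2\beta+p)}\rceil,\qquad\alpha=h^\beta/8,\qquad r=\lceil2\lambda\rceil .$$
Partition $[0,1]^p$ into cubes $Q$ of side $h$. For $x\in Q$, let $\psi(x)=\min\{1,4\,\mathrm{dist}_\infty(x,\partial Q)/h\}$. Given coefficients $\theta_Q\in[-2,2]$, set $\tau=\alpha\theta_Q\psi$ on $Q$. Then $|\tau|\le1/4$, and (A4) holds because
$$|\tau(x)-\tau(x')|\le2\alpha\min(2,\,4\|x-x'\|_\infty/h)\le\|x-x'\|_\infty^\beta .$$

**Lemma C.1.** *Let $\nu_0,\nu_1$ be distributions on $[-2,2]$ with the same first $r$ moments. Draw the $\theta_Q$ independently from $\nu_0$, or independently from $\nu_1$. The two resulting laws of the sample have total variation distance $O(1/n)$.*

*Proof.* The variables $X_i$ and $y_i=A_iR_i$ are sufficient. Given the covariates, different cubes are independent. In a cube with $N$ subjects, the density of the $y_i$ relative to fair signs is
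$$\int\prod_i\{1+y_i\alpha\theta\psi(X_i)\}\,d\nu(\theta).$$
Expand it in the orthonormal products of the $y_i$. The terms of degree at most $r$ agree under the two priors. The squared total variation distance for this cube is therefore at most $\sum_{k>r}\binom Nk(2\alpha)^{2k}$.

Now $E\binom Nk\le(nh^p)^k/k!$ and $nh^p(2\alpha)^2\le\lambda/16$. The expectation of the bound is at most
$$\sum_{k>r}\frac{(\lambda/16)^k}{k!}\le\sum_{k>r}(e/32)^k\le n^{-4}.$$
Take square roots and sum over the $O(n)$ cubes. ∎

*Proof of Theorem 2.4(ii).* Put $b=r^{-2}$ and $t_i=\{1-\cos(i\pi/r)\}/2$ for $i=0,\ldots,r$. Lagrange interpolation gives weights $w_i$, of sign $(-1)^i$, such that $P(-b)=\sum_iw_iP(t_i)$ for every polynomial $P$ of degree at most $r$.

Let $\mathcal T_r$ be the Chebyshev polynomial. Taking $P=1$ and $P(t)=\mathcal T_r(1-2t)$ gives
$$\sum_iw_i=1,\qquad\sum_i|w_i|=\mathcal T_r(1+2b)\le\cosh2<4 .$$
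Thus $\bar w=\sum_i(w_i)_+\le5/2$. Writing $\delta_t$ for a point mass, the probability measures
$$\frac{\delta_1}2+\frac{\sum_i(w_i)_+\delta_{t_i}}{2\bar w}\qquad\text{and}\qquad\frac{\delta_1}2+\frac{\delta_{-b}+\sum_i(w_i)_-\delta_{t_i}}{2\bar w}$$
have the same first $r$ moments. Translate both by $b/2$ to obtain $\nu_0$ and $\nu_1$. Neither has an atom at zero, so the resulting laws are regular.

Under $\nu_0$ we have $\tau>0$ almost everywhere, so $S^*=\emptyset$. The measure $\nu_1$ has mean at least $1/2$ and puts mass at least $1/5$ at $-b/2$. By Hoeffding's inequality, the following hold under $\nu_1$ with probability tending to one:

- the coefficients have a positive sum along every axis-parallel line of cubes;
- at least one tenth of all coefficients equal $-b/2$.

The first event gives $\int\tau\,dx_j\ge0$ for every $j$ and $x_{-j}$. Since $\psi=1$ on a fraction $2^{-p}$ of each cube, the second gives
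$$G_j=2\int\tau_-\,dx\ge2^{-p}\alpha b/10\ge c\rho_n\qquad\text{for all }j .$$
Lemma C.1 completes the proof. ∎

*Proof of the lower bound in Theorem 2.7.* There are distributions on $[-1,1]$ with the same first $r$ moments whose first absolute moments differ by at least $c/r$. This is the dual form of Bernstein's theorem on polynomial approximation of $|x|$; see Lepski et al. (1999) and Cai and Low (2011).

Under either prior, $\mathcal V^*=\int|\tau|\,dx$ has standard deviation at most $\alpha h^{p/2}=o(\alpha/r)$. Its two prior means differ by at least $c\alpha/r\asymp\rho_n\log n$. A uniformly more accurate estimator would distinguish the two mixtures, contradicting Lemma C.1. ∎

### APPENDIX D. Proof of Theorem 2.6

Write $u=(x_1,\ldots,x_{p-1})$ and $h=1/\lceil n^{2/(4\beta+p-1)}\rceil$. Then $e_n/2\le h^\beta\le e_n$.

(i) Let $\phi_k(u)$ be the multilinear hat functions on the grid of mesh $h$. They sum to one, and at most $2^{p-1}$ are nonzero at any point. For independent fair signs $\sigma_k$, put $Z=\sum_k\sigma_k\phi_k$ and
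$$\kappa(u)=EZ_+(u)=EZ_-(u)\ge\tfrac12\max_k\phi_k(u)\ge2^{-p}.$$
Define the random contrast
$$\tau_\sigma(x)=\frac{Z_+(u)\,\tau_+(x)-Z_-(u)\,\tau_-(x)}{\kappa(u)} .$$
Then $E\tau_\sigma=\tau$. The sign of $Z(u)$ is an optimal regime for $\tau_\sigma$, so $G_p=0$.

The functions $Z_\pm/\kappa$ are bounded by $C_p$ and are $C_p/h$-Lipschitz, where $C_p$ denotes constants depending only on $p$. Hence the supremum and the Hölder constant of $\tau_\sigma$ are at most $C_p(c+\|\tau\|_\infty h^{-\beta})\le3C_pc$. For small $c$, every $\tau_\sigma$ belongs to $H_0$.

Let $\sigma'$ be an independent copy of $\sigma$, and put
$$\Gamma=\int\frac{(\tau_\sigma-\tau)(\tau_{\sigma'}-\tau)}{1-\tau^2}\,dx .$$
The chi-squared divergence of the null mixture from the sample law under $\tau$ is $E(1+\Gamma)^n-1$, which is at most $Ee^{n\Gamma}-1$.

Given $\sigma'$, the variable $\Gamma$ has mean zero. It depends on at most $(2/h)^{p-1}$ signs, and changing one of them changes it by at most $C_p\|\tau\|_\infty^2h^{p-1}$. The exponential moment bound for bounded differences (McDiarmid, 1989) gives
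$$Ee^{n\Gamma}\le\exp(C_pn^2\|\tau\|_\infty^4h^{p-1})\le\exp(C_pc^4).$$
For small $c$, the total variation distance is at most $\epsilon$.

(ii) Put $\alpha=Ce_n$ with $C\ge4$, and $\tau_1=\alpha(2x_p-1)$. Split each column over a grid cube in $u$ at $x_p=1/2$. This gives $N=2h^{1-p}$ cells. Let $\Delta^2$ be the average over cells of the squared cell mean of $\tau-\tau_1$.

Under $H_0$, each column contains a line on which $\tau(u,\cdot)$ does not change sign. So either its upper cell has mean at most $h^\beta$, or its lower cell has mean at least $-h^\beta$. The corresponding means of $\tau_1$ are $\alpha/2$ and $-\alpha/2$. Therefore $\Delta^2\ge\alpha^2/32$ on $H_0$, whereas $\Delta=0$ at $\tau_1$.

With $\xi_i=A_iR_i-\tau_1(X_i)$, the statistic
$$\frac N{n(n-1)}\sum_{i\ne i'}\xi_i\xi_{i'}\,\mathbb I(X_i\text{ and }X_{i'}\text{ share a cell})$$
has mean $\Delta^2$. Its variance is $O(\Delta^2/n+N/n^2)$, which is at most $C_p(\Delta^2e_n^2+e_n^4)$. Reject $H_0$ when the statistic is below $\alpha^2/64$. By Chebyshev's inequality, both error probabilities are at most $\epsilon$ for large $C$. ∎

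### APPENDIX E. Background on histogram regimes

**Lemma E.1.** *For every $S\subset[p]$:*

*(a) $E\max_{d\in\mathcal D_{S,h}}|\hat{\mathcal V}(d)-\mathcal V(d)|\le L\zeta^{-1}(nh^{|S|})^{-1/2}$.*

*(b) $\mathcal V_{S,h}\uparrow\mathcal V_S$ as $h\to0$.*

*(c) If (A4) holds and $\mathcal V_S=\mathcal V^*$, then $\mathcal V_{S,h}\ge\mathcal V^*-2h^\beta$.*

*Proof.* For a cell $Q$, the sample mean of $Y_\ell\,\mathbb I(X\in Q)$ has standard deviation at most $\zeta^{-1}\{\mu(Q)/n\}^{1/2}$. Summing over cells and arms and applying the Cauchy–Schwarz inequality gives (a). Part (b) follows from martingale convergence.

For (c), let $d(x_S)$ be optimal. By (A3), Fubini's theorem and continuity, each cube contains a point $u$ such that arm $d(u)$ is optimal at $(u,x_{-S})$ for every $x_{-S}$. Using this arm throughout the cube loses at most $2h^\beta$. ∎

*Proof of Corollary 2.5.* Let $\epsilon_n=n^{-\beta/(2\beta+s)}+(s\log p/n)^{1/2}$ and $h\asymp n^{-1/(2\beta+s)}$. Changing one subject changes $\hat{\mathcal V}_{S,h}$ by at most $2/(n\zeta)$. By Lemma E.1(a), McDiarmid's inequality and a union bound,
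$$\max_{|S|\le s}|\hat{\mathcal V}_{S,h}-\mathcal V_{S,h}|\le C'\epsilon_n$$
with probability tending to one uniformly. On this event, consider the score
$$\max_{|S|\le s}\hat{\mathcal V}_{S,h}-\max_{|S|\le s,\ j\notin S}\hat{\mathcal V}_{S,h}.$$
By Lemma E.1(c) applied to $S^*$, it is at most $C''\epsilon_n$ for $j\notin S^*$ and at least $G_j-C''\epsilon_n$ for $j\in S^*$. Thresholding proves the upper bound. For the lower bound, apply Theorem 2.4(ii) in dimension $s$ and append independent uniform covariates. ∎
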